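# A Critical Curvature for the Nonparametric Estimation of Expected Shortfall

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We find the order of the largest reduction in mean square error that any estimator can guarantee over the sample expected shortfall at a fixed level. The losses are geometrically α-mixing with smooth lagged covariances. Their law ranges over a neighbourhood of a regime-switching model, in which the density has $\beta$ derivatives near the value at risk and the sample value at risk and sample expected shortfall have nonzero asymptotic covariance. For $\beta<2$ the best guaranteed gain is of order $n^{-2}$, which is worth only a bounded number of observations. For $\beta>2$ it is of order $n^{-1-3/(2\beta+1)}$. At $\beta=2$ it drops from $n^{-8/5}$ to $n^{-2}$ when the permitted oscillation of the second derivative crosses an explicit constant, which depends on the serial dependence. The results extend to mixtures of expected shortfalls with levels bounded away from 0 and 1, where the atoms of the mixture determine the constant. The regime cannot be chosen from the data without cost: an estimator that gains the optimal order for some $\beta>2$ loses the same order on every class of the $n^{-2}$ regime.

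**KEY WORDS:** Deficiency; Expected shortfall; Second-order minimax risk; Smoothing; Spectral risk measure; Weak dependence.

## 1. INTRODUCTION

Let $\{Y_t\}$ be a strictly stationary series of losses with survival function $S$ and density $f$. For $p\in(0,1)$, the value at risk (VaR) and the expected shortfall (ES) are
$$\nu_p=\inf\{y:S(y)\le p\},\qquad \mu_p=\nu_p+p^{-1}E(Y_0-\nu_p)_+ .$$
The usual estimator of $\mu_p$ averages the largest $np$ of $n$ losses. Since these are few, one would like to extract more from the data by exploiting the smoothness of $f$.

For the VaR, smoothing reduces the mean square error (Reiss, 1980; Falk, 1984; Chen and Tang, 2005). Chen (2008) examined the kernel ES estimator of Scaillet (2004) for geometrically mixing losses with a twice continuously differentiable density. He found that it adds bias without the variance reduction enjoyed by the kernel VaR estimator, and he recommended the sample average. Bias-corrected kernel estimators were considered by Yu et al. (2010), and irregular distributions by Zwingmann and Holzmann (2016). Bartl and Eckstein (2024) obtained deviation bounds that are optimal up to constants. These results leave open whether Chen's finding is a property of one estimator or of the estimation problem itself.

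This paper compares the sample ES with all estimators. Two derivatives, the smoothness that Chen assumed, turn out to be the exact boundary. With fewer, no estimator can guarantee to save more than a bounded number of observations. With more, a linear combination of order statistics saves more than $n^{2/5}$ observations. On the boundary the answer depends on whether the oscillation of $f''$ near $\nu_p$ is known to be below
$$\kappa=\frac{f(\nu_p)^2}{\big|\sum_{j\in\mathbb Z}\operatorname{Cov}\{I(Y_0>\nu_p),(Y_j-\nu_p)_+\}\big|}. \tag{1}$$

The reason is as follows. The influence function of the ES has a kink at $\nu_p$. Tilting the density in this direction creates a kink, so one expects any assumption beyond one derivative to exclude the hardest alternatives and to allow an improvement. But the tilt also moves $\nu_p$. If the direction is updated continuously, the kink is spread over the interval that the VaR sweeps out, and it leaves only a bounded change in $f''$. The size of that change is $\kappa$. A class with room for it contains a curve of fixed length along which the sample ES is almost optimal.

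Second-order minimax theory for smoothing was developed by Golubev and Levit (1996) and Dalalyan, Golubev and Tsybakov (2006). In their problems the exponent of the gain varies continuously with the smoothness, whereas here it jumps. A curve whose score is always the current influence function is the universal least favourable submodel of van der Laan and Gruber (2016). We construct such curves for dependent data, using the tilting of Markov chains of Miller (1961). Our risk bounds use the differential inequality method of Hodges and Lehmann (1951), with the cosine prior of Levit (1980). The new elements are the regularity of the curve and the threshold that it produces.

Section 2 defines the estimators, Section 3 states the results, and Section 4 evaluates $\kappa$ in examples. The proofs are in the Appendix.

## 2. NONPARAMETRIC ESTIMATORS

It costs little to treat the spectral risk measures (Acerbi, 2002)
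$$\theta=\int\mu_u\,m(du),$$
where $m$ is a probability measure with compact support $\mathcal U\subset(0,1)$. The ES is the case $m=\delta_p$. Let $S_n$ be the empirical survival function and $Y_{(1)}\le\dots\le Y_{(n)}$ the order statistics. Put
$$\hat\nu_u=Y_{([n(1-u)]+1)},\qquad \hat\mu_u=\hat\nu_u+\frac1{nu}\sum_{t=1}^n(Y_t-\hat\nu_u)_+,\qquad \hat\theta=\int\hat\mu_u\,m(du).$$
The average of the $\lceil nu\rceil$ largest losses differs from $\hat\mu_u$ by $O(n^{-1})$ in $L^2$. Our proofs are unaffected by such a change, so they cover that version too.

The gain of an estimator $T$ at a law $P$, and the best guaranteed gain over a class $\mathcal P$, are
$$\Gamma_n(T,P)=E_P(\hat\theta-\theta)^2-E_P(T-\theta)^2,\qquad G_n(\mathcal P)=\sup_T\inf_{P\in\mathcal P}\Gamma_n(T,P).$$
The supremum is over all measurable functions of $Y_1,\dots,Y_n$. As the mean square error is of order $n^{-1}$, a gain $G$ is worth about $n^2G$ observations. This is the deficiency of Hodges and Lehmann (1970).

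When a large gain is possible, it is attained by
$$T_n=\hat\theta+\eta D_n,\qquad D_n=\int H\{S_n(y)\}\,dy=\sum_{i=1}^{n-1}H(1-i/n)\,(Y_{(i+1)}-Y_{(i)}). \tag{2}$$
Here $H(v)=h\Psi''\{(v-p)/h\}$, $p$ is an atom of $m$, $h=n^{-1/(2\beta+1)}$, and $\eta>0$ is a small constant depending on the class. The function $\Psi$ is infinitely differentiable with support in $(-1,1)$ and $\Psi(0)=1$. For $\beta=2$ it is nondecreasing on $(-1,0)$ and nonincreasing on $(0,1)$. For $\beta>2$ it satisfies $\int x^j\Psi(x)dx=0$ for the integers $0\le j<\beta-2$.

## 3. MAIN RESULTS

Define
$$g(y)=\int (y-\nu_u)_+\,\frac{m(du)}u,\qquad \Lambda(y)=\sum_{j\in\mathbb Z}\operatorname{Cov}\{I(Y_0>y),g(Y_j)\},$$
and let $\Lambda^*$ be the same sum without the term $j=0$. Fix a compact interval $I$, a number $r>2$ and a constant $M$. We use the following conditions.

(i) The α-mixing coefficients satisfy $\alpha(j)\le Me^{-j/M}$, and $E|Y_0|^r\le M$.

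(ii) On $I$, $Y_0$ has a density with $M^{-1}\le f\le M$. For $j\ge1$, $(Y_0,Y_j)$ has a density bounded by $M$ on $I\times I$.

(iii) On $I$, the function $\Lambda^*$ and its first two derivatives are bounded by $M$, and $(\Lambda^*)''$ is $M$-Lipschitz.

Condition (iii) is void for independent losses.

Our classes are neighbourhoods of a centre $P^\circ$, whose characteristics carry the superscript $\circ$. The centre is a regime-switching process. That is, $\{X_t\}$ is a stationary Markov chain on a finite set with positive transition probabilities, and given this chain the $Y_t$ are independent with laws $F_{X_t}$. Independent losses correspond to a single regime. We assume that each $F_i$ has a finite $r$th moment and a $C^\infty$ density $e_i$ on $I$, and that $f^\circ>0$ on $I$. We also assume that, for every $u\in\mathcal U$, $\nu_u^\circ$ is interior to $I$ and $\Lambda^\circ(\nu^\circ_u)\neq0$.

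For $\beta=k+a>0$, with $k$ an integer and $0\le a<1$, let
$$[\xi]_\beta=\operatorname*{ess\,sup}_{x,y\in I}\frac{|\xi^{(k)}(x)-\xi^{(k)}(y)|}{|x-y|^a}.$$
For integer $\beta$ this is the oscillation of $\xi^{(\beta)}$, and we require $\xi^{(\beta-1)}$ to be Lipschitz. Let $\mathcal P(\beta,L,\varepsilon)$ consist of all stationary laws that satisfy (i)–(iii),
$$[f-f^\circ]_\beta\le L,$$
and
$$\sup_I|S-S^\circ|+\sup_I|f-f^\circ|+\sup_{u\in\mathcal U}|\Lambda(\nu_u)-\Lambda^\circ(\nu_u^\circ)|\le\varepsilon .$$
Its members need not be regime-switching. Throughout, $M\ge M_0$, where $M_0$ depends only on $P^\circ$, $m$, $I$ and $r$. The **critical curvature** is
$$\kappa=\max_{u\in\mathcal U}\ \frac{m(\{u\})}{u}\,\frac{f^\circ(\nu^\circ_u)^2}{|\Lambda^\circ(\nu^\circ_u)|}. \tag{3}$$
For the ES this is (1), evaluated at the centre. Write $\gamma_n=n^{-1-3/(2\beta+1)}$.

**Theorem 1.** *Let $\beta,L>0$, and let $\varepsilon>0$ be sufficiently small. As $n\to\infty$:*

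*(a) If $\beta<2$, or if $\beta=2$ and $L>\kappa$, then $G_n\{\mathcal P(\beta,L,\varepsilon)\}\asymp n^{-2}$.*

*(b) If $\beta=2$ and $L<\kappa$, or if $\beta>2$ and $\kappa>0$, then $G_n\{\mathcal P(\beta,L,\varepsilon)\}\asymp\gamma_n$. This order is attained by (2), with $p$ a maximizer in (3).*

For the ES, the number of observations that can be saved is therefore as follows.

| Smoothness of the density | Observations saved |
|---|---|
| $\beta<2$ | bounded |
| $\beta=2$, $L>\kappa$ | bounded |
| $\beta=2$, $L<\kappa$ | $n^{2/5}$ |
| $\beta>2$ | $n^{(2\beta-2)/(2\beta+1)}$ |

Part (a) turns Chen's recommendation into a statement about all estimators. The bound remains true if the class is restricted to regime-switching processes with $C^\infty$ densities on $I$ and the regimes are observed. If $m$ has no atoms, then $\kappa=0$ and part (a) holds at $\beta=2$ for every $L$. Part (b) is consistent with Chen's expansions, because its gain is of order $h^3/n$, which they do not resolve.

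One might hope to smooth only when the data indicate enough smoothness. The next theorem limits every such procedure.

**Theorem 2.** *Let $\mathcal P_0$ be a class covered by Theorem 1(a), and let $\mathcal P_1=\mathcal P(\beta,L,\varepsilon)$, with $\beta>2$, have the same centre. There is a constant $C$ such that, for all large $n$ and all $\ell\ge n^{-2}$, every estimator with $\inf_{\mathcal P_0}\Gamma_n(T,P)\ge-\ell$ satisfies*
$$\inf_{P\in\mathcal P_1}\Gamma_n(T,P)\le C\sqrt{\ell\gamma_n}\,\log(2+\gamma_n/\ell)+Cn^{-1-3(\beta-1)/(2\beta+1)}. \tag{4}$$

The last term is $o(\gamma_n)$. Hence an estimator that gains $c\gamma_n$ throughout $\mathcal P_1$ is worse than $\hat\theta$ by $c'\gamma_n$ somewhere in $\mathcal P_0$. For $\beta\ge5/2$ the last term can be dropped. An estimator that loses only a bounded number of observations on $\mathcal P_0$ can then guarantee, up to a logarithm, at most the square root of the saving in the table. The inequality is in the spirit of Bickel (1983) and Brown and Low (1996).

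Log-concavity often acts as a substitute for two derivatives. Here it falls on the side of part (a).

**Corollary.** *Let $f^\circ$ be a log-concave density that is positive and $C^\infty$ on $I$, with $\nu_u^\circ$ interior to $I$ for $u\in\mathcal U$. Let $\varepsilon>0$, and let $\mathcal P$ consist of the independent sequences with a common log-concave density within $L^1$ distance $\varepsilon$ of $f^\circ$. Then $G_n(\mathcal P)=O(n^{-2})$.*

We do not settle the case $\beta=2$, $L=\kappa$, the constants in Theorem 1, or whether (4) is attained.

## 4. EXAMPLES

We take $m=\delta_p$. For independent losses,
$$\kappa=\frac{f(\nu_p)^2}{p(1-p)(\mu_p-\nu_p)}.$$
For an exponential tail, $\kappa/f''(\nu_p)=1/(1-p)$. For a Pareto tail of index $a>2$,
$$\frac{\kappa}{f''(\nu_p)}=\frac{a(a-1)}{(a+1)(a+2)(1-p)},$$
which is about $0.31$ when $a=3$ and $p=0.025$. The threshold is thus no larger in magnitude than the curvature of ordinary loss densities.

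Clustering of losses lowers the threshold. Given a marginal law $F^\circ$, choose a smooth, strictly increasing $\chi$ with $|\chi|<1$ and $\int\chi\,dF^\circ=0$. Let $dF_\pm=(1\pm\chi)dF^\circ$, and let the regime switch with probability $(1-\varrho)/2$, where $0\le\varrho<1$. Then
$$\Lambda^\circ(\nu_p)=(1-p)(\mu_p-\nu_p)+\frac{2\varrho}{1-\varrho}\,E\{\chi(Y_0)I(Y_0>\nu_p)\}\,E\{\chi(Y_0)g(Y_0)\}.$$
Both expectations are positive, so $\kappa\downarrow0$ as $\varrho\uparrow1$.

This example also shows that regime-switching centres are a mild restriction. For the ES, the class depends on its centre only through $S^\circ$ on $I$ and the number $\Lambda^\circ(\nu_p^\circ)$. Two regimes reproduce any smooth marginal together with any value of this number at or above its value under independence.

Finally, consider independent losses with density proportional to $\exp(cy-y_+^2/2)$, $c>0$, at the level $p$ for which $\nu_p=0$. This is a one-sided form of the least favourable density of Huber (1964). Its location score is proportional to the centred influence function of the ES, and $f''$ drops at $\nu_p$ by $f(0)$, which is exactly the value of (1). Lemma 3 below produces this critical configuration, in smoothed form, near any centre.

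## APPENDIX: PROOFS

Constants $c,C>0$ and order symbols are uniform over the class and do not depend on $n$ or $h$. We take $\varepsilon$ so small that all $\nu_u$, $u\in\mathcal U$, lie in $I$ at distance at least some $d>0$ from its endpoints. Write
$$A_n\xi=n^{-1}\sum_{t=1}^n\{\xi(Y_t)-E\xi(Y_t)\},\qquad \delta_n(y)=S_n(y)-S(y).$$

We use two standard inequalities (Rio, 2017, Chapter 1 and Theorem 2.2). First, variables measurable with respect to a past and a future separated by $j$ steps satisfy
$$|\operatorname{Cov}(\xi,\xi')|\le C\alpha(j)^{1-1/a-1/b}\|\xi\|_a\|\xi'\|_b\qquad(1/a+1/b<1).$$
Second, under (i), for every integer $j\ge1$,
$$\|A_n\xi\|_{2j}\le C_jn^{-1/2}\quad\text{if }|\xi|\le1. \tag{A.1}$$

Call an event *negligible* if its probability is $O(n^{-j})$ for every $j$. A variable bounded by $C(1+\max_{t\le n}|Y_t|)$ has $L^r$ norm $O(n)$. By Hölder's inequality, its restriction to a negligible event has $L^2$ norm $O(n^{-j})$ for every $j$.

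**Lemma 1.** *Under (i) and (ii), $\|A_ng\|_2\le Cn^{-1/2}$ and, uniformly in $y$,*
$$E\{\delta_n(y)A_ng\}=\Lambda(y)/n+O(n^{-2}),\qquad E\{\delta_n(y)^2A_ng\}=O(n^{-2}).$$
*If $|\xi|\le h\le1$ and $\xi$ vanishes outside a subinterval of $I$ of length $h$, then $\|A_n\xi\|_2^2\le Ch^3/n$.*

*Proof.* The first two claims follow by summing covariances. For the third, expand into a triple sum and split each term at the larger gap $j$ between its ordered indices. One centred factor is separated from the other two, so the term is $O\{\alpha(j)^{1-1/r}\}$. There are $O\{n(j+1)\}$ terms with gap $j$, so the triple sum is $O(n)$.

For the last claim, $\operatorname{Var}\xi(Y_0)\le Ch^3$, and the covariance at lag $j\ge1$ is at most $Ch^2\min(h^2,e^{-j/M})$ in absolute value. These bounds sum to $O\{h^4\log(e/h)\}$. ∎

**Lemma 2.** *Under (i) and (ii), $\hat\theta-\theta=A_ng+R_n$ with $\|R_n\|_2\le C/n$.*

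*Proof.* By Minkowski's inequality it suffices to treat one level $u$, uniformly over $\mathcal U$. We have $S_n(\hat\nu_u)\le u\le S_n(\hat\nu_u-)$. So for $0<x\le d$, the event $|\hat\nu_u-\nu_u|>x$ implies $|\delta_n(\nu_u\pm x)|\ge x/M$ for one of the signs. By (A.1) it has probability at most $C_j(nx^2)^{-j}$. Thus $|\hat\nu_u-\nu_u|>d$ is negligible, and $\|(\hat\nu_u-\nu_u)I(|\hat\nu_u-\nu_u|\le d)\|_4\le Cn^{-1/2}$.

The convex function $\Phi(x)=x+(nu)^{-1}\sum_t(Y_t-x)_+$ has its minimum $\hat\mu_u$ at $\hat\nu_u$ (Rockafellar and Uryasev, 2002). At $\nu_u$ it has value $\mu_u+u^{-1}A_n(\cdot-\nu_u)_+$ and subgradient $-\delta_n(\nu_u)/u$. Hence
$$0\le\Phi(\nu_u)-\hat\mu_u\le|\delta_n(\nu_u)|\,|\hat\nu_u-\nu_u|/u .$$
The Cauchy–Schwarz inequality and (A.1) complete the proof. ∎

### Proof of Theorem 1: the gains are attainable

*Part (b).* Write $\nu=\nu_p$, $y(v)=S^{-1}(v)$ and $q(v)=1/f\{y(v)\}$. By interpolation, $f$ has uniformly bounded Hölder norm of order $\beta$ on $I$, and so has $q$ near $p$. Let $\psi_h(v)=\Psi\{(v-p)/h\}$, so that $H=h^3\psi_h''$ and $|H^{(j)}|\le C_jh^{1-j}$. Note that $h\ge n^{-1/5}$ and $h^{2\beta+4}=h^3/n=\gamma_n$.

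The interval $J=\{y\in I:|S(y)-p|\le2h\}$ has length $O(h)$. By (A.1), the event that $|\delta_n|>h$ at an endpoint of $J$ is negligible. Off this event, monotonicity of $S_n$ gives $H\{S_n(y)\}=0$ for $y\notin J$. We may therefore restrict the integral in (2) to $J$. Taylor's formula then gives $D_n=D^{(0)}+D^{(1)}+D^{(2)}+D^{(3)}$, where
$$D^{(j)}=\frac1{j!}\int_JH^{(j)}\{S(y)\}\delta_n(y)^jdy\quad(j\le2),\qquad|D^{(3)}|\le Ch^{-2}\int_J|\delta_n|^3dy.$$

By the choice of $\Psi$,
$$D^{(0)}=\int Hq=h^3\int\psi_hq''=O(h^{\beta+2}).$$
Next, $D^{(1)}=A_n\xi$ with $\xi(x)=\int_{J\cap(-\infty,x)}H'\{S(y)\}dy$. This function is zero to the left of $J$ and $O(h)$ on $J$. To the right of $J$ it equals $\int H'q=-\int Hq'=O(h^2)$. Lemma 1 and (A.1) give $\|D^{(1)}\|_2^2\le Ch^3/n$. Also, by (A.1), $\|D^{(2)}\|_2\le C/n$ and $\|D^{(3)}\|_2\le Ch^{-1}n^{-3/2}$. Therefore
$$ED_n^2\le C\gamma_n. \tag{A.2}$$

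Now consider $E\{D_n(\hat\theta-\theta)\}$. By Lemmas 1 and 2,
$$E(D_nR_n)=O(\gamma_n^{1/2}/n),\quad E(D^{(2)}A_ng)=O(n^{-2}),\quad E(D^{(3)}A_ng)=O(h^{-1}n^{-2}).$$
All three are $o(\gamma_n)$, and $E(D^{(0)}A_ng)=0$. Put $\Omega(v)=\Lambda\{y(v)\}q(v)$. Lemma 1 and two integrations by parts yield
$$E\{D_n(\hat\theta-\theta)\}=\frac1n\int H'\Omega+o(\gamma_n)=\gamma_n\Big\{\int\psi_h'\,\Omega''+o(1)\Big\}. \tag{A.3}$$

To compute $\Omega''$, let $\varphi(v)=\int I(u>v)u^{-1}m(du)$, so that $g'=\varphi(S)$ on $I$. The lag-zero term of $\Lambda$ has derivative $-\{g-Eg(Y_0)\}f$. With (iii), this shows that $\Lambda''=-\varphi(S)f$ plus a uniformly Lipschitz function. Since $d/dv=-f^{-1}d/dy$,
$$\Omega''(v)=-f^{-4}\{f^2\varphi(v)+\Lambda f''\}+\text{a uniformly Lipschitz function of }v,$$
where $f$, $f''$ and $\Lambda$ are evaluated at $y(v)$.

The function $\psi_h'$ has bounded $L^1$ norm. Its integral is $1$ over $v<p$ and $-1$ over $v>p$. Moreover $\varphi(p-)-\varphi(p+)=m(\{p\})/p$. It follows that
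$$\int\psi_h'\,\Omega''=-f(\nu)^{-4}\Big[\frac{m(\{p\})}pf(\nu)^2+\Lambda(\nu)\int\psi_h'(v)f''\{y(v)\}dv\Big]+o(1). \tag{A.4}$$

If $\beta>2$, the last integral tends to zero uniformly. If $\beta=2$, it is a difference of two weighted averages of $f''$ over $J$, so its absolute value is at most $L+O(h)$. Since $L<\kappa$ in that case, the bracket exceeds a positive constant in both cases once $\varepsilon$ is small and $n$ is large. By (A.2) and (A.3),
$$\Gamma_n(T_n,P)=-2\eta E\{D_n(\hat\theta-\theta)\}-\eta^2ED_n^2\ge(2c\eta-C\eta^2)\gamma_n .$$
A small $\eta$ gives $G_n\ge c\gamma_n$.

*Part (a).* Here shrinkage suffices. Put $Z=\hat\theta-\theta$ and fix $u\in\mathcal U$. By Lemmas 1 and 2, $|EZ|\le C/n$ and $|E\{Z\delta_n(\nu_u)\}|\ge c/n$. For fixed $k\ge1$, the event $|Z|>1/k$ contributes at most
$$\|Z\|_2\,\|\delta_n(\nu_u)\|_4\,P(|Z|>1/k)^{1/4}=o(1/n)$$
to the latter expectation. By Cauchy–Schwarz, $E\{Z^2I(|Z|\le1/k)\}\ge c_0/n$ for large $n$, with $c_0$ independent of $k$.

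Condition (i) gives $|\theta|\le b$ for some constant $b$. Let $\zeta(x)=e^{kx}$ on $[-b-1,b+1]$, and extend it continuously by constants. The product $Z\{\zeta(\hat\theta)-\zeta(\theta)\}$ is nonnegative, and it is at least $k\zeta(\theta)Z^2/2$ when $|Z|\le1/k$. So, for a large fixed $k$,
$$E\{Z\zeta(\hat\theta)\}\ge\zeta(\theta)(kc_0/2-C)/n\ge\zeta(\theta)/n .$$
The estimator $\hat\theta-\eta\zeta(\hat\theta)/n$ thus gains at least $n^{-2}(2\eta\inf\zeta-\eta^2\sup\zeta^2)$, which is $cn^{-2}$ for small $\eta$. ∎

### The least favourable curves

First replace the losses of the centre by $\min(Y_t,B)$, with $B$ to the right of $I$. This leaves $S^\circ$ unchanged on $I$. As $B\to\infty$, it changes $\Lambda^\circ$ and $\kappa$ by $o(1)$. After halving $\varepsilon$ and fixing a large $B$, we may thus assume that the centre lives on $(-\infty,B]$, and any strict inequality $L>\kappa$ is preserved.

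Let $Q$ be the transition matrix of the centre. For a bounded continuous $V$ on $(-\infty,B]$ with small supremum norm $\|V\|$, put $z_i=\int e^VdF_i$. Let $\lambda$ be the Perron root of the matrix $(Q_{ij}z_j)$. Let $a$ and $a^*$ be its right and left Perron vectors, with $a_1=1$ and $\sum_ia_ia_i^*=1$. As the root is simple, these quantities are analytic in $z$ on a complex neighbourhood of $(1,\dots,1)$.

Define $P_V$ as the regime-switching process with transition probabilities, stationary probabilities and regime laws
$$Q^V_{ij}=\frac{Q_{ij}z_ja_j}{\lambda a_i},\qquad\pi_i^V=a_ia_i^*,\qquad dF_i^V=\frac{e^VdF_i}{z_i}.$$
Then $P_0=P^\circ$. On $I$ the marginal density is
$$f_V=e^V\sum_i(\pi_i^V/z_i)\,e_i. \tag{A.5}$$
The marginal law is Lipschitz in $V$ for total variation. Hence the quantiles $\nu_u(V)$ are Lipschitz in $V$, uniformly in $u\in\mathcal U$.

The product of the transition probabilities telescopes. The log likelihood ratio of $(X_t,Y_t)_{t\le n}$ under $P_V$ against $P^\circ$ is therefore
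$$\sum_{t=1}^nV(Y_t)-(n-1)\log\lambda(z)+\log\frac{a^*_{X_1}a_{X_n}}{z_{X_1}\pi^\circ_{X_1}}. \tag{A.6}$$
A score has mean zero. So along a continuously differentiable curve $V_s$ the score is
$$\mathcal S_n=nA_n\dot V_s+O(\|\dot V_s\|), \tag{A.7}$$
where the bound on the last term holds for every sample.

For $j\ge1$ we also have
$$\operatorname{Cov}_V\{\xi(Y_0),\xi'(Y_j)\}=\sum_{i,l}\pi^V_i\{[(Q^V)^j]_{il}-\pi^V_l\}\int\xi\,dF^V_i\int\xi'dF^V_l, \tag{A.8}$$
and the expression in braces decays geometrically, uniformly in $V$.

Let $K$ be a symmetric $C^\infty$ probability density supported in $[-1,1]$, and $K_h=K(\cdot/h)/h$. Define
$$k_h(x)=\int(x-v)_+K_h(v)dv,\qquad g_h^V(y)=\int k_h\{y-\nu_u(V)\}\frac{m(du)}u .$$
Write $g^V$ for the function $g$ of $P_V$. The function $k_h$ is convex and 1-Lipschitz, with $k_h''=K_h$. The difference $k_h(x)-x_+$ is bounded by $h$ and vanishes for $|x|\ge h$. By Lemma 1 and Minkowski's inequality, under $P_V$,
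$$\|A_n(g^V-g^V_h)\|_2^2\le Ch^3/n. \tag{A.9}$$

For $W$ continuous on $(-\infty,B]$ and $C^\infty$ on $I$, put $N(W)=\|W\|+\sup_I|W'|+\sup_I|W''|$.

**Lemma 3.** *If $\tau$ is small, $0<h\le\tau$ and $N(W)\le\tau$, then the equation*
$$\dot V_s=g_h^{V_s},\qquad V_0=W, \tag{A.10}$$
*has a solution for $|s|\le\tau$.*

*(a) Given a class covered by Theorem 1(a), $\tau$ can be chosen so that every such $P_{V_s}$ belongs to it.*

*(b) Given $\beta\ge2$ and $L>0$, there is $c_1>0$ such that $P_{V_s}\in\mathcal P(\beta,L,\varepsilon)$ whenever $W=0$, $h$ is small and $|s|\le c_1h^{\beta-1}$.*

*Proof.* Near $0$, the map $V\mapsto g_h^V$ is bounded and Lipschitz in the supremum norm, with constants independent of $h\le1$. Picard's theorem gives the solution. It is $C^\infty$ on $I$, with $\|V_s\|+\sup_I|V_s'|\le C\tau$. In this proof, $o(1)$ refers to $\tau\to0$ and is uniform in $s$, $h$, $W$ and $u$.

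We first find the speed of the quantiles. For every sample size $n'$, the derivative of $P_{V_s}(Y_0>y)$ in $s$ equals the covariance of $S_{n'}(y)$ with $\mathcal S_{n'}$. Using (A.7) and letting $n'\to\infty$, we obtain
$$\frac\partial{\partial s}P_{V_s}(Y_0>y)=\sum_{j\in\mathbb Z}\operatorname{Cov}_{V_s}\{I(Y_0>y),g_h^{V_s}(Y_j)\}.$$
By (A.8) and the implicit function theorem,
$$\frac d{ds}\nu_u(V_s)=\frac{\Lambda^\circ(\nu_u^\circ)}{f^\circ(\nu_u^\circ)}+o(1). \tag{A.11}$$
The leading term is bounded away from zero on $\mathcal U$.

Differentiating the integrated form of (A.10) twice in $y$ gives
$$V_s''(y)-W''(y)=\int\Big[\int_0^sK_h\{y-\nu_u(V_v)\}dv\Big]\frac{m(du)}u .$$
The inner integral has the sign of $s$, and it vanishes unless $|y-\nu_u^\circ|\le C\tau$. Change variables from $v$ to $\nu_u(V_v)$. By (A.11) and $\int K_h=1$, its absolute value is at most $f^\circ(\nu_u^\circ)/|\Lambda^\circ(\nu_u^\circ)|+o(1)$, *however small $h$ is*. Consequently
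$$f^\circ(y)|V_s''(y)-W''(y)|\le\int_{\{u:|y-\nu^\circ_u|\le C\tau\}}\frac{f^\circ(\nu_u^\circ)^2}{u|\Lambda^\circ(\nu_u^\circ)|}\,m(du)+o(1)\le\kappa+o(1). \tag{A.12}$$
The last step holds because the largest mass that a finite measure gives to an interval of shrinking length tends to its largest atom.

Put $\xi_s=f_{V_s}-f^\circ$. By (A.5), on $I$,
$$|\xi_s|+|\xi_s'|\le C\tau,\qquad\xi_s''=f^\circ\,(V_s''-W'')+o(1).$$
Since $V_s''-W''$ has constant sign, (A.12) gives $[\xi_s]_2\le\kappa+o(1)$. For $\beta<2$, the inequality
$$[\xi]_{k+a}\le2\sup_I|\xi^{(k)}|^{1-a}\sup_I|\xi^{(k+1)}|^a \tag{A.13}$$
gives $[\xi_s]_\beta=o(1)$.

It remains to check the other requirements of the class. Conditions (i) and (ii) hold because $Q^V$ is close to $Q$ and $dF_i^V/dF_i$ is close to one. By (A.8), $\Lambda^*(y)$ is a linear combination of the functions $F_i^V\{(y,\infty)\}$ with bounded coefficients. Its first three derivatives involve only $V_s$, $V_s'$, $V_s''$ and derivatives of the $e_i$, so (A.12) yields (iii). For $B$ large and then $\tau$ small, all these bounds depend only on the original centre, $m$, $I$ and $r$. This defines $M_0$. The $\varepsilon$ constraint holds for small $\tau$ by (A.5) and (A.8). This proves (a).

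For (b), only the seminorm needs a new bound. When $W=0$, we have $\|V_s\|\le C|s|$ and $\sup_I|V_s^{(j)}|\le C_j|s|h^{1-j}$ for $j\ge1$. By (A.5) and the chain rule, $\sup_I|\xi_s^{(j)}|\le C_j|s|h^{1-j}$ as well. Then (A.13) gives $[\xi_s]_\beta\le C|s|h^{1-\beta}$, which is at most $L$ for a small $c_1$. ∎

### Proof of Theorem 1: no estimator gains more

Let $T$ be any estimator, possibly depending on the regimes, and put $\Delta=T-\hat\theta$. For fixed $n$, the likelihood ratios (A.6) are bounded above and below. We may therefore assume that $\Delta$ is square integrable under every $P_V$, since otherwise its gain is $-\infty$.

Along a solution of (A.10), write $E_s$ for expectation and put $U(s)=E_s\Delta$. Then $U'(s)=E_s(\Delta\mathcal S_n)$. By Lemma 2, (A.7) and (A.9),
$$\hat\theta-\theta=\mathcal S_n/n+Z_s,\qquad E_sZ_s^2\le C(h^3/n+n^{-2}).$$
Since $\Gamma_n=-E\Delta^2-2E\{\Delta(\hat\theta-\theta)\}$, we obtain
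$$\Gamma_n(T,P_{V_s})\le-\tfrac12E_s\Delta^2-\frac2nU'(s)+C(h^3/n+n^{-2}). \tag{A.14}$$

Take a subinterval of $[-\tau,\tau]$ with midpoint $s_0$ and half-length $w$. On it let $\omega(s)=w^{-1}\cos^2\{\pi(s-s_0)/(2w)\}$, a probability density with $\int\omega'^2/\omega=\pi^2/w^2$. Multiply (A.14) by $\omega$ and integrate by parts. Using $U^2\le E_s\Delta^2$ and
$$2|\omega'U|/n\le\tfrac12\omega U^2+2\omega'^2/(n^2\omega),$$
we find
$$\int\Gamma_n(T,P_{V_s})\,\omega(s)\,ds\le C\Big\{\frac{h^3}n+\frac1{(nw)^2}\Big\}. \tag{A.15}$$

For part (a), take $W=0$, $h=1/n$, $s_0=0$ and $w=\tau$. By Lemma 3(a) the curve lies in the class, and (A.15) gives $G_n\le Cn^{-2}$.

For part (b), take $W=0$, $h=n^{-1/(2\beta+1)}$, $s_0=0$ and $w=c_1h^{\beta-1}$. By Lemma 3(b) the curve lies in the class, and both terms in (A.15) are $O(\gamma_n)$. ∎

### Proof of the Corollary

Take as centre the independent sequence with density $f^\circ$ conditioned on $(-\infty,B]$, for a large $B$. This density is log-concave, and $\Lambda^\circ(\nu_u^\circ)>0$. Solve (A.10) with $W=0$ and $h=1/n$. For $s\le0$ the function $V_s$ is concave, because each $g_h^V$ is convex. Thus $f_{V_s}$ is log-concave, and it lies within $\varepsilon$ of the original density when $B$ is large and $\tau$ is small. Apply (A.15) on $[-\tau,0]$. ∎

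### Proof of Theorem 2

Choose $\tau$ for $\mathcal P_0$ by Lemma 3(a).

*Step 1: the correction $\Delta$ has a small mean.* We claim that
$$|E_{P_W}\Delta|\le C\sqrt\ell\quad\text{whenever }N(W)\le\tau. \tag{A.16}$$
Solve (A.10) from $W$ with bandwidth $1/n$. The curve lies in $\mathcal P_0$, so (A.14) gives
$$U'\le\frac n4(C_1\ell-U^2)\quad\text{on }[-\tau,\tau].$$
Wherever $U^2\ge2C_1\ell$, the function $U$ is decreasing and $(1/U)'\ge n/8$. Suppose that $U(0)<-\sqrt{2C_1\ell}$. Then $U$ stays below this level on $[0,\tau]$, and
$$0>1/U(\tau)\ge1/U(0)+n\tau/8 .$$
Hence $|U(0)|\le8/(n\tau)\le C\sqrt\ell$. If $U(0)>\sqrt{2C_1\ell}$, the same argument applies on $[-\tau,0]$. This proves (A.16).

*Step 2: a second direction.* Now let $V_s$ solve (A.10) from $0$ with $h=n^{-1/(2\beta+1)}$, and let $w=c_1h^{\beta-1}$. For $|s|\le w$ we have $P_{V_s}\in\mathcal P_1$. Note that $nw^2h^3=c_1^2$ and $1/(nw)=\sqrt{\gamma_n}/c_1$.

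Put $h'=w/c_2$, with $c_2$ a small constant. Since $\beta>2$, $h'<h$ for large $n$. Define
$$\xi=g_{h'}^{V_s}-g_h^{V_s},\qquad W_{s,b}=V_s+bw\xi,\qquad U(s,b)=E_{P_{W_{s,b}}}\Delta .$$
For real $|b|\le1$, we have $N(W_{s,b})\le C(w/h+w/h')\le\tau$ if $c_2$ is small and $n$ is large. By (A.16),
$$|U(s,b)|\le C\sqrt\ell\qquad(-1\le b\le1). \tag{A.17}$$

We have $\|\xi\|\le Ch$, and Minkowski's inequality gives $\int\xi^2dF_i\le Ch^3$. For complex $|b|\le4$, it follows that
$$z_i(W_{s,b})=z_i(V_s)+bd_i+O(n^{-1}),$$
with real $d_i=O(n^{-1/2})$. By analyticity, $\log\lambda$ changes by $bd_*+O(n^{-1})$ for some real $d_*$. By (A.6), the likelihood ratio of $P_{W_{s,b}}$ to $P_{V_s}$ therefore has an analytic extension
$$\mathcal L_b=\exp\Big[b\Big\{w\sum_t\xi(Y_t)-(n-1)d_*\Big\}+O(1)\Big].$$
For $|b|\le2$ this shows that $|\mathcal L_b|^2\le C\mathcal L_{2\operatorname{Re}b}$, and so $E_s|\mathcal L_b|^2\le C$.

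Thus $U(s,b)=E_s(\Delta\mathcal L_b)$ is analytic on $|b|\le2$, and is bounded there by $C\sigma_s$, where $\sigma_s^2=E_s\Delta^2$. Its Taylor polynomial of degree $k$ approximates it on $[-1,1]$ to within $C2^{-k}\sigma_s$. By Bernstein's inequality, the derivative at $0$ of a polynomial of degree $k$ is at most $k$ times its maximum modulus on $[-1,1]$. With (A.17), we get
$$|\partial_bU(s,0)|\le Ck(\sqrt\ell+2^{-k}\sigma_s). \tag{A.18}$$

*Step 3: the gain on $\mathcal P_1$.* Decompose
$$g^{V_s}=g_h^{V_s}+\xi+(g^{V_s}-g_{h'}^{V_s}).$$
Apply (A.7) to the first term in the direction $s$, and to the second in the direction $b$. Apply (A.9), with $h'$, to the third. As in (A.14), this gives
$$\Gamma_n(T,P_{V_s})\le-\frac{\sigma_s^2}2-\frac2n\partial_sU(s,0)+\frac2{nw}|\partial_bU(s,0)|+C\Big(\frac{h'^3}n+\frac1{n^2}\Big).$$
Insert (A.18) and maximize over $\sigma_s$. Then average uniformly over $|s|\le w$. By (A.17), the term in $\partial_sU$ contributes at most $C\sqrt\ell/(nw)$. Hence
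$$\inf_{\mathcal P_1}\Gamma_n(T,P)\le C\big(k\sqrt{\ell\gamma_n}+k^24^{-k}\gamma_n+w^3/n+n^{-2}\big).$$
Take $k=\lceil\log_2(2+\gamma_n/\ell)\rceil$. Then $k^24^{-k}\gamma_n\le C\sqrt{\ell\gamma_n}$ and $n^{-2}\le\sqrt{\ell\gamma_n}$, while $w^3/n$ has the order of the last term in (4). ∎
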